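# Optimal Long-Term Tail Decay in Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for stochastic gradient methods usually fix a confidence level and bound the error. We fix the error $\varepsilon$ and ask how fast the probability of returning a point with gradient norm above $\varepsilon$ can decay with the number of queries. Consider $L$-smooth objectives with initial gap $\Delta$, and noise whose $p$th moment is at most $\sigma^p$, where $1<p\le2$. For small $\varepsilon$, we show that the optimal decay is exponential, with exponent of order $(\varepsilon/\sigma)^{p/(p-1)}/\log^2(\Delta L/\varepsilon^2)$. For finite variance we also find the leading constant: the exponent is asymptotic to $\varepsilon^2/(2\sigma^2\log^2(\Delta L/\varepsilon^2))$. The squared logarithm is unavoidable even in one dimension with Gaussian noise. We then treat algorithms that know none of the problem parameters. Under heavy tails they can attain any prescribed subexponential decay, but they cannot attain exponential decay and remain consistent.

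**Index Terms.** Stochastic optimization, heavy tails, large deviations, gradient clipping, oracle complexity.

## I. Introduction

Finding an approximate stationary point from noisy gradients is a basic task in machine learning. An algorithm makes $T$ queries to a stochastic oracle for a smooth function $f$, and must return a point $\hat x_T$ with $\|\nabla f(\hat x_T)\|\le\varepsilon$.

The cost of doing so in expectation is well understood. Suppose that $f$ is $L$-smooth, its initial gap is at most $\Delta$, and the noise has $p$th moment at most $\sigma^p$. Write
$$q=\frac p{p-1},\qquad \kappa=\frac{\Delta L}{\varepsilon^2},\qquad B=\Big(\frac\sigma\varepsilon\Big)^q .$$
The standard rate is $B\kappa$ queries [1]–[4], which corresponds to $\kappa$ descent steps with $B$ samples each.

Much less is known about the probability that a long run fails. Armacki et al. [5] studied its decay as $T\to\infty$ with $\varepsilon$ fixed. For the best iterate of clipped SGD, they obtained $\exp(-\Omega(T^{4(p-1)/(3p-2)}/\log T))$ when $p<2$ and $\exp(-\Omega(T/\log^2T))$ when $p=2$. Their lower bound is $\exp(-O(T))$. This leaves open the best speed that an algorithm can achieve, as well as the exponent that goes with it. Moreover, the best iterate cannot be read off from noisy gradients, so a bound on it does not provide a point to return.

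In this paper, we determine the optimal decay for the returned point. The main results are as follows.

1. We prove that no algorithm has a worst-case error exponent of larger order than $1/(B\log^2\kappa)$. The bound holds for randomized algorithms in dimension one.

2. We give an algorithm that attains this order in every dimension. For $p=2$ the two bounds have the same leading constant, and the optimal exponent is
$$(1+o(1))\,\frac{\varepsilon^2}{2\sigma^2\log^2(\Delta L/\varepsilon^2)}\qquad(\varepsilon\to0).$$
The bounds are also non-asymptotic. With $\ell=\log(1/\delta)$, failure probability $\delta$ costs $O(B\kappa+B\ell\log^2\min\{\kappa,\ell\})$ queries, and the second term is necessary.

3. We show that a single algorithm has exponential decay at every $\varepsilon$ simultaneously.

4. We give an algorithm that knows no problem parameters. Its error probability decays exponentially under light-tailed noise, and at any prescribed subexponential speed under heavy-tailed noise. We prove that consistency rules out exponential decay in the latter case.

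Section II sets up the problem. Section III proves the lower bounds, Section IV presents the algorithms, and Section V lists what remains open.

### Related Literature

High-probability bounds under heavy tails have been obtained through clipping and normalization; see [6]–[9]. Most such bounds control an average or a minimum of gradient norms along the trajectory. A single point is usually extracted by validating several candidates [1], [10]. Validating order $\ell$ candidates separately at confidence $\delta$ costs order $B\ell^2$ queries, which gives only $\exp(-\Omega(\sqrt T))$ decay. Making all $\kappa$ descent steps reliable instead costs order $B\kappa\ell$. Our algorithm replaces the resulting factor $\min\{\kappa,\ell\}$ by its squared logarithm. The lower bounds in [2]–[4] concern the term $B\kappa$ and do not grow with $\ell$.

The closest techniques come from the problem of finding a good coin in an infinite supply. Grossman and Moshkovitz [11] introduced a rejection threshold that relaxes with the logarithm of the number of tosses. It gives failure probability $\exp(-\Omega(T/\log^2T))$. Gong and Sellke [12] proved this optimal and found the sharp constant, using an adversary whose coins deteriorate slowly as they are tossed. We use both ideas. The new steps are to realize such an adversary by a smooth function with a bounded gap, to show that the number of relevant scales is then $\log\kappa$ rather than $\log T$, and to analyze the threshold for heavy-tailed vectors.

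For unknown moment bounds, we use two techniques from best arm identification. Glynn and Juneja [13] and Kagrecha, Nair and Jagannathan [14] prove impossibility results by tail perturbations that have small relative entropy but move the mean. The latter paper also obtains nearly exponential error from slowly growing truncation levels.

## II. Problem Formulation and Preliminaries

Norms are Euclidean and logarithms are natural. The positive constants $c_p,C_p$ depend only on $p$.

### A. Preliminaries

We use the following dimension-free Bernstein inequality.

**Lemma 1** ([15]). *Let $X_i$ be independent centered random vectors with $\sum_i\mathbb E\|X_i\|^k\le k!\,V\Gamma^{k-2}/2$ for all integers $k\ge2$. Then*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2V+2\Gamma r}\Big).$$
*If $\|X_i\|\le K$ and $\sum_i\mathbb E\|X_i\|^2\le V$, one may take $\Gamma=K/3$.*

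Let $\Pi_R$ be the projection onto the ball of radius $R$ about the origin. A *clipped average* is the mean of $\Pi_R(G)$ over independent copies of a random vector $G$.

**Lemma 2.** *Let $\mathbb EG=\mu$ and $\mathbb E\|G-\mu\|^p\le\sigma^p$. Let $0<\gamma\le\sigma/8$ and $R\ge R(\gamma):=2\gamma(\sigma/\gamma)^q$. Put*
$$\tilde\mu=\mathbb E\,\Pi_R(G),\qquad v=\sigma^p(2R)^{2-p},\qquad D=6R/\gamma .$$

*(a) If $\|\mu\|\le R/2$, then $\|\tilde\mu-\mu\|\le\gamma$. Otherwise $\|\tilde\mu\|\ge7\sigma$.*

*(b) $\mathbb E\|\Pi_R(G)-\tilde\mu\|^2\le v\le2R\gamma$.*

*(c) A clipped average $\hat g$ of $N$ samples satisfies $\mathbb P(\|\hat g-\tilde\mu\|\ge r\gamma)\le2e^{-rN/D}$ for all $r\ge1$.*

The proof is in Appendix A. We call $\hat g$ *accurate* if $\|\hat g-\tilde\mu\|\le\gamma$. By (a), an accurate average satisfies
$$\|\hat g-\mu\|\le2\gamma\ \text{ if }\|\mu\|\le R/2,\qquad \|\hat g\|>\sigma\ \text{ otherwise}.\tag{1}$$

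### B. Problem Formulation

An *instance* consists of a function $f:\mathbb R^d\to\mathbb R$ and an oracle. A query at $x$ returns a fresh random vector $G$ whose law depends only on $x$, with $\mathbb EG=\nabla f(x)$. For $p\in(1,2]$, the class $\mathcal I(p,\sigma,L,\Delta)$ contains the instances, in any dimension, for which $\nabla f$ is $L$-Lipschitz and
$$f(0)-\inf f\le\Delta,\qquad \sup_x\mathbb E\|G-\nabla f(x)\|^p\le\sigma^p .$$
Let $\mathcal I$ be the union of all these classes.

An algorithm makes at most $T$ adaptive, possibly randomized, queries and returns $\hat x_T$. Its error probability is
$$p_e(T,\varepsilon)=\mathbb P(\|\nabla f(\hat x_T)\|>\varepsilon).$$
It is *consistent* if $p_e(T,\varepsilon)\to0$ for every $\varepsilon>0$ and every instance in $\mathcal I$.

Let $p^*(T,\varepsilon)$ be the minimax error probability over $\mathcal I(p,\sigma,L,\Delta)$. Let $T^*(\varepsilon,\delta)$ be the least $T$ with $p^*(T,\varepsilon)\le\delta$. The *optimal exponents* $\underline E(\varepsilon)$ and $\overline E(\varepsilon)$ are the lower and upper limits of $-T^{-1}\log p^*(T,\varepsilon)$.

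We call $\varepsilon$ *small* if $\varepsilon\le\sigma/8$ and $3\le\kappa\le B^2$. For fixed $(p,\sigma,L,\Delta)$, this holds for all $\varepsilon$ below a positive threshold.

Our algorithms return queried points, so their guarantees also hold for the best-iterate criterion of [5]. That criterion is too weak for comparing arbitrary algorithms: on any fixed instance, querying a dense sequence eventually satisfies it with certainty.

## III. Fundamental Performance Limits

The first result applies even to algorithms that know all the parameters.

**Theorem 1.** *There is an absolute constant $K_0$ such that the following hold for $\varepsilon\le\sigma/8$ and $\kappa\ge K_0$.*

*(i) $\overline E(\varepsilon)\le C_p/(B\log^2\kappa)$. If $\ell=\log(1/\delta)\ge K_0$, then*
$$T^*(\varepsilon,\delta)\ge c_p\,B\,\ell\,\log^2\min\{\kappa,\ell\}.$$

*(ii) If $p=2$, then $\overline E(\varepsilon)\le(1+o(1))\,\varepsilon^2/(2\sigma^2\log^2\kappa)$ as $\kappa\to\infty$.*

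*The hard instances are one-dimensional. In (ii), their noise is $N(0,\sigma^2)$.*

The second result concerns algorithms that must work without a moment bound. It holds at a fixed instance.

**Theorem 2.** *Consider an instance in $\mathcal I$ with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Suppose that $G=\nabla f(x)+\xi$, where the law of $\xi$ does not depend on $x$ and $\mathbb Ee^{t\|\xi\|}=\infty$ for all $t>0$. Then every consistent algorithm satisfies*
$$\lim_{T\to\infty}T^{-1}\log p_e(T,\varepsilon)=0\qquad\text{for every }\varepsilon>0 .$$

To prove Theorem 1, we run the algorithm against a fictitious oracle. Every location looks stationary at first, and its apparent gradient rises slowly as it is queried. Afterwards, we find a valid objective that nearly explains all the answers and on which the output is wrong.

**The objectives.** Let $M\le\kappa/4$ be an integer larger than a suitable absolute constant, and let $h=4\varepsilon/L$. For $i=1,\dots,M$, let $\phi_i$ equal $1$ on $h(i+M\mathbb Z)$, equal $0$ on the rest of $h\mathbb Z$, and be linear in between. These functions sum to one, and at most two are nonzero at any point.

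Let $\Theta$ be the set of $\theta\in[-2\varepsilon,2\varepsilon]^M$ whose coordinates are multiples of $\varepsilon/M$ and sum to zero. Then $|\Theta|\le(4M+1)^M$. Define
$$f_\theta(x)=\int_0^x\sum_i\theta_i\phi_i(y)\,dy .$$
The derivative $f_\theta'$ is $L$-Lipschitz. Since $\sum_i\theta_i=0$, the function $f_\theta$ has period $Mh$. Hence $|f_\theta|\le\varepsilon Mh\le\Delta$.

**The apparent gradients.** Put $H=\log M$ and
$$u_0=\frac{TH^3}M,\qquad u_1=\frac T{H^3},\qquad s=\frac{\varepsilon}{H-6\log H-2},\qquad \vartheta(u)=s\log\frac{\max\{u,u_0\}}{u_0}.$$
For large $M$, we have $u_0<u_1$ and $0\le\vartheta\le sH\le2\varepsilon$ on $[0,T]$. Given queries $x_1,\dots,x_T$, define
$$N_i(t)=\sum_{r\le t}\phi_i(x_r),\qquad y_t=\sum_i\int_{N_i(t-1)}^{N_i(t)}\vartheta(u)\,du,\qquad \Xi_\theta=\sum_{t=1}^T\big(y_t-f'_\theta(x_t)\big)^2 .$$
The intervals defining $y_t$ have total length one, so $y_t\in[0,2\varepsilon]$. Also, $y_t$ depends only on $x_1,\dots,x_t$.

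**Lemma 3.** *For any $x_1,\dots,x_T,\hat x\in\mathbb R$, there is $\theta\in\Theta$ with*
$$f_\theta'(\hat x)>\varepsilon\qquad\text{and}\qquad\Xi_\theta\le\rho(M)\,\varepsilon^2T,$$
*where $\rho(M)=(1+o(1))/\log^2M$ depends only on $M$.*

*Proof.* Write $N_i=N_i(T)$, so that $\sum_iN_i=T$. We have
$$y_t-f'_\theta(x_t)=\sum_i\int_{N_i(t-1)}^{N_i(t)}(\vartheta(u)-\theta_i)\,du .$$
Applying Jensen's inequality and summing over $t$ gives
$$\Xi_\theta\le\sum_i\int_0^{N_i}(\vartheta(u)-\theta_i)^2\,du.\tag{2}$$
We build $\theta$ in three steps.

*Step 1: fit the answers.* If $N_i\le u_0$, set $\theta_i=0$. The corresponding term of (2) vanishes. If $N_i>u_0$, let $\tau_i=s(\log(N_i/u_0)-1)$ and $r=u_0/N_i$. Then
$$\int_0^{N_i}(\vartheta-\tau_i)^2du=s^2N_i\int_0^1(1+\log\max\{y,r\})^2dy=s^2N_i(1+2r\log r)\le s^2N_i .$$
Let $\theta_i\in[-2\varepsilon,2\varepsilon]$ be $\tau_i$ rounded up to a multiple of $\varepsilon/M$. Its term in (2) is at most $(s+\varepsilon/M)^2N_i$.

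*Step 2: make the output wrong.* Consider the at most two indices with $\phi_i(\hat x)>0$. If $N_i\ge u_1$, then already $\theta_i\ge s(H-6\log H-1)>\varepsilon$. Otherwise, reset $\theta_i=2\varepsilon$. This ensures $\sum_i\theta_i\phi_i(\hat x)>\varepsilon$.

*Step 3: make the sum zero.* At most $M/H^3+2$ coordinates are now nonzero. At least $M/2-2$ indices have $N_i\le2T/M$ and $\phi_i(\hat x)=0$, and their coordinates are zero. Pair each nonzero coordinate with a distinct such index, and give that index the opposite value. Now $\theta\in\Theta$.

The values $N_i$ of the indices changed in Steps 2 and 3 sum to at most
$$2u_1+(M/H^3+2)\,2T/M\le5T/H^3 .$$
The integrand in (2) never exceeds $16\varepsilon^2$. The claim follows with $\rho(M)=(s/\varepsilon+1/M)^2+80/H^3$. ∎

*Proof of Theorem 1.* Let $(P_y)_{|y|\le2\varepsilon}$ be mutually absolutely continuous laws, where $P_y$ has mean $y$ and $p$th central moment at most $\sigma^p$. Suppose that, for some $a,A>0$,
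$$\mathbb E_{P_y}(dP_y/dP_z)^a\le\exp\big(aA(y-z)^2\big)\quad\text{for all }y,z.\tag{3}$$
Fix an algorithm, which we may assume makes exactly $T$ queries. Let $\mathbb P_\theta$ be the law of its seed and history when a query at $x$ is answered from $P_{f'_\theta(x)}$. This oracle defines an instance of $\mathcal I(p,\sigma,L,\Delta)$. Let $\mathbb Q$ be the law when query $t$ is answered from $P_{y_t}$, and put $\Lambda_\theta=\log(d\mathbb Q/d\mathbb P_\theta)$.

Applying (3) conditionally at each query gives $\mathbb E_{\mathbb Q}\exp(a\Lambda_\theta-aA\,\Xi_\theta)\le1$. By Markov's inequality and a union bound, the event
$$\mathcal G=\big\{\Lambda_\theta\le A\,\Xi_\theta+a^{-1}\log(2|\Theta|)\ \text{ for all }\theta\in\Theta\big\}$$
has $\mathbb Q(\mathcal G)\ge1/2$.

Let $\hat\theta$ be the first element of $\Theta$, in a fixed order, that satisfies Lemma 3 for the realized queries and output. Under $\mathbb P_\theta$, the algorithm errs whenever $\hat\theta=\theta$. Moreover,
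$$\sum_\theta\mathbb P_\theta(\hat\theta=\theta)\ge\mathbb E_{\mathbb Q}\big[e^{-\Lambda_{\hat\theta}}\mathbf 1_{\mathcal G}\big]\ge\tfrac12\exp\big(-A\rho(M)\varepsilon^2T-a^{-1}\log(2|\Theta|)\big).$$
The largest term is at least the average, so
$$\log\frac1{p^*(T,\varepsilon)}\le A\rho(M)\varepsilon^2T+(1+a^{-1})\log\big(2(4M+1)^M\big).\tag{4}$$

For (ii), take $P_y=N(y,\sigma^2)$. Then (3) holds for every $a>0$ with $A=(1+a)/(2\sigma^2)$. Set $M=\lfloor\kappa/4\rfloor$, divide (4) by $T$, and let $T\to\infty$ and then $a\to0$.

For (i), let $w=(8\varepsilon/\sigma)^q\le1$. Let $P_y$ put mass $1-w$ at $0$ and mass $\frac w2(1\pm\frac y{4\varepsilon})$ at $\pm4\varepsilon/w$. Its mean is $y$. Its $p$th absolute moment is $(\sigma/2)^p$, so its central moment is at most $\sigma^p$. Both nonzero atoms have mass at least $w/4$, which gives
$$\chi^2(P_y,P_z)\le \frac{w(y-z)^2}{8\varepsilon^2}.$$
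Thus (3) holds with $a=1$ and $A\varepsilon^2=w/8=8^{q-1}/B$. Taking $M=\lfloor\kappa/4\rfloor$ bounds $\overline E$. Taking $M=\lfloor\min\{\kappa/4,\sqrt\ell\}\rfloor$ makes the last term of (4) at most $\ell/2$, and gives the bound on $T^*$. ∎

The next proof uses the tail perturbation technique of [13], [14].

*Proof of Theorem 2.* Let $P$ be the law of $\xi$. Some signed coordinate vector $e$ has $\mathbb E\exp(t\langle e,\xi\rangle)=\infty$ for all $t>0$. With $A_y=\{\langle e,\xi\rangle>y\}$, this implies
$$\liminf_{y\to\infty}y^{-1}\log(1/P(A_y))=0 .$$
For $y>2\varepsilon$, put $w=2\varepsilon/y$ and $Q=(1-w)P+wP(\cdot\mid A_y)$. By convexity, $\mathrm{KL}(Q,P)\le w\log(1/P(A_y))$. Given $\zeta>0$, choose $y$ so that this is at most $\zeta$.

The law $Q$ has a bounded density with respect to $P$, and its mean $\nu$ satisfies $\|\nu\|\ge2\varepsilon$. If $\xi\sim Q$, then $\nabla f(x)+\xi$ is an unbiased oracle for $f+\langle\nu,\cdot\rangle$. This function is bounded below, so we obtain another instance in $\mathcal I$.

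Let $\mathbb Q$ be the law of the run on this instance, and let $F=\{\|\nabla f(\hat x_T)\|>\varepsilon\}$. Consistency gives $\nabla f(\hat x_T)+\nu\to0$ in $\mathbb Q$-probability, so $\mathbb Q(F)\to1$. By data processing,
$$\mathbb Q(F)\log(1/p_e(T,\varepsilon))\le T\zeta+\log2 .$$
Divide by $T$, and let $T\to\infty$ and then $\zeta\to0$. ∎

## IV. Algorithms

We first match Theorem 1 at a given accuracy. We then remove the need to know the accuracy, and finally the need to know any parameter.

### A. Algorithms for a given accuracy

The algorithm first produces a short list in which many points are nearly stationary. It then examines the points one at a time, and becomes more tolerant of a point the longer it has sampled there.

Fix a small $\varepsilon$, a level $\delta\in(0,1)$ and a tuning constant $\eta\in(0,1/40]$. Let $\gamma=\eta\varepsilon$ and $R=R(\gamma)$, and take $v$ and $D$ from Lemma 2. Thus $D=12\eta^{-q}B$. Set
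$$\ell'=\log\frac5\delta,\qquad n=\Big\lceil\frac{\Delta L}{\gamma^2}\Big\rceil,\qquad U=\min\{n,\lceil8\ell'\rceil\},\qquad s=\frac{\varepsilon-19\gamma}{\log U},$$
$$\psi=\int_{2\eta}^1\log\frac1y\,dy,\qquad\lambda=\frac{\psi^2s^2}{2v+2Rs/\eta},\qquad\beta=\Big\lceil\frac1\lambda+D\Big(2+\frac{4\ell'}U\Big)\Big\rceil .$$
The query budget is
$$T_\eta=\frac{13D}\eta(n+\ell')+\frac1\lambda\Big(\frac{3U}\eta+\frac{\ell'}{1-\eta}\Big).\tag{5}$$

> **Algorithm 1 (descend and select).**
>
> 1. Start at $x_0=0$. For $k=0,\dots,n-1$, form a clipped average $\hat g_k$ of $\lceil D(2+2\ell'/n)\rceil$ queries at $x_k$. Set $x_{k+1}=x_k-(\gamma/L)\,\hat g_k/\|\hat g_k\|$, with $0/0=0$.
> 2. If $U=n$, the candidates are $x_0,\dots,x_{n-1}$. Otherwise, they are $U$ independent uniform draws from this list.
> 3. Examine the candidates in turn, querying each in blocks of size $\beta$. Let $m_u$ be the clipped average of the first $u$ blocks at the current candidate. Reject the candidate at the first $u\le U$ with $\|m_u\|>17\gamma+s\log u$. If there is no such $u$, return it.
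>
> If all candidates are rejected, or the budget would be exceeded, return $x_0$.

The first phase is normalized minibatch descent, as in [8], with clipping. It is analyzed in Appendix B.

**Lemma 4.** *Phase 1 uses at most $3D(n+\ell')$ queries. With probability at least $1-e^{-\ell'}$, at least half of $x_0,\dots,x_{n-1}$ satisfy $\|\nabla f(x_k)\|\le15\gamma$.*

The danger in Phase 3 is a candidate that consumes many queries and is then rejected. The next lemma shows that this is unlikely whatever the candidate's gradient is.

**Lemma 5.** *For any candidate and any integer $u\ge1/\eta$, the probability of rejection at block $u$ is at most $2e^{-\lambda\beta u}$.*

*Proof.* Let $j_0=\lceil\eta u\rceil\le2\eta u$ and $S=\sum_{j=j_0}^{u-1}(m_u-m_j)$. Rejection at $u$ means that the threshold is exceeded at $u$ and at no earlier block. In that case,
$$\|S\|\ge\sum_{j=j_0}^{u-1}\big(\|m_u\|-\|m_j\|\big)\ge s\sum_{j=j_0}^{u-1}\log\frac uj\ge s\int_{2\eta u}^u\log\frac uy\,dy=\psi su .$$
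In $\beta S$, each clipped sample from block $i$ has the coefficient
$$c_i=\sum_{j=j_0}^{u-1}\Big(\frac1u-\frac{\mathbf 1\{i\le j\}}j\Big).$$
These coefficients sum to zero, so the samples may be centered without changing $S$. They also satisfy $|c_i|\le u/j_0\le1/\eta$ and
$$\sum_{i=1}^uc_i^2=\sum_{j,j'=j_0}^{u-1}\Big(\frac1{\max\{j,j'\}}-\frac1u\Big)\le\sum_{j=1}^u\frac{2j-1}j-u\le u .$$
Apply Lemma 1 to $\beta S$ with $V=\beta uv$, $K=2R/\eta$ and $r=\beta\psi su$. ∎

**Performance Evaluation**

**Theorem 3.** *Let $\varepsilon$ be small. On every instance in $\mathcal I(p,\sigma,L,\Delta)$, Algorithm 1 has error probability at most $\delta$. Consequently:*

*(i) $\underline E(\varepsilon)\ge c_p/(B\log^2\kappa)$. If $\ell=\log(1/\delta)\ge3$, then*
$$T^*(\varepsilon,\delta)\le C_p\,B\big(\kappa+\ell\log^2\min\{\kappa,\ell\}\big).$$

*(ii) If $p=2$, then $\underline E(\varepsilon)\ge(1-o(1))\,\varepsilon^2/(2\sigma^2\log^2\kappa)$ as $\kappa\to\infty$.*

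The proof is in Appendix C. Together with Theorem 1, it determines the optimal decay.

**Corollary 3.1.** *Fix $(p,\sigma,L,\Delta)$ and let $\varepsilon\to0$. Both $\underline E(\varepsilon)$ and $\overline E(\varepsilon)$ are of order*
$$\frac{(\varepsilon/\sigma)^{p/(p-1)}}{\log^2(\Delta L/\varepsilon^2)}.$$
*For $p=2$, both are asymptotic to $\varepsilon^2/(2\sigma^2\log^2(\Delta L/\varepsilon^2))$.*

Two consequences are worth noting. First, visiting a stationary point is easier than identifying one. By Lemma 4, the best iterate fails with an exponent of order at least $1/B$. By Theorem 1, no returned point can match this.

Second, for $p=2$ the lower bound uses scalar Gaussian noise, while the upper bound allows any dimension and any noise of the same variance. Neither dimension nor heavy tails affect the leading constant.

### B. Algorithms for all accuracies

Let $\varepsilon_k=2^{-k}\varepsilon_0$ and $T_k=\lfloor T/(4k^2)\rfloor$, so that $2\sum_kT_k\le T$. For each level $k$, suppose we have a clipping radius and a *search* routine that uses at most $T_k$ queries to seek a point with gradient norm at most $\varepsilon_k$.

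> **Algorithm 2 (cascade).** Start with $x=0$. For $k=\lfloor\log T\rfloor,\dots,1$, test $x$ by forming a clipped average $\hat g$ of $T_k$ queries there. If $\|\hat g\|>3\varepsilon_k/4$, replace $x$ by the output of search $k$. Skip any level whose budget is too small to run these steps. Return the final $x$.

Say that test $k$ errs if it keeps a point with gradient norm above $\varepsilon_k$, or discards one with gradient norm at most $\varepsilon_k/2$. If neither the test nor the search errs at level $j$, then $\|\nabla f(x)\|\le\varepsilon_j$ after that level. Every later test keeps this point unless it errs. Hence, once $T$ is large enough for levels $1,\dots,j$ to run,
$$p_e(T,\varepsilon_j)\le\mathbb P(\text{search }j\text{ errs})+\sum_{k\le j}\mathbb P(\text{test }k\text{ errs}).\tag{6}$$
The finer levels, which are less reliable, do not appear in (6).

Suppose that $\varepsilon_k\le\sigma$ and that the radius is at least $R(\varepsilon_k/8)$. Then (1), with $\gamma=\varepsilon_k/8$, shows that test $k$ can err only if its average is inaccurate.

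**Theorem 4.** *Given $(p,\sigma,L,\Delta)$ and a small $\varepsilon_0$, one algorithm satisfies*
$$\liminf_{T\to\infty}-\frac1T\log p_e(T,\varepsilon)\ge\frac{c_p}{B\log^4\kappa}$$
*for every $\varepsilon<\varepsilon_0$ and every instance in $\mathcal I(p,\sigma,L,\Delta)$.*

*Proof.* Use radius $R(\varepsilon_k/8)$ in test $k$. For search $k$, use Algorithm 1 at accuracy $\varepsilon_k$, with $\eta=1/40$ and the smallest $\delta$ that fits the budget.

Let $j$ be the least index with $\varepsilon_j\le\varepsilon$. Then $\varepsilon_j>\varepsilon/2$. Also $j=O(\log\kappa)$, because $\kappa\ge3(\varepsilon_0/\varepsilon)^2$. By Lemma 2(c), each test term in (6) has exponent at least $c_p/(j^2B)$. By Theorem 3, the search term has exponent at least $c_p/(j^2B\log^2\kappa)$. ∎

This algorithm has exponential decay on every instance of its class, including quadratics with heavy-tailed additive noise. Theorem 2 therefore implies that it is inconsistent on some instance outside that class.

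### C. Algorithms without problem parameters

To restore consistency, we let the clipping radius grow slowly, as [14] does for truncated bandit rewards.

**Theorem 5.** *Let $\omega(T)\to\infty$ be any prescribed function. There is a consistent algorithm, depending only on $\omega$, such that the following hold for every instance in $\mathcal I$ and every $\varepsilon>0$.*

*(i) $p_e(T,\varepsilon)\le\exp(-T/\omega(T))$ for all large $T$.*

*(ii) If $\sup_x\mathbb E\exp(t\|G-\nabla f(x)\|)<\infty$ for some $t>0$, then $p_e(T,\varepsilon)\le e^{-cT}$ for some $c>0$ and all large $T$.*

The proof is in Appendix D. Taking $\omega(T)=\log\log T$, for example, gives faster decay than the bounds of [5] for every $p\in(1,2]$.

For additive noise and objectives of superlinear growth, Theorems 2 and 5 give an exact dichotomy. A consistent algorithm can have exponential decay at an instance if and only if the noise has an exponential moment.

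Finally, Theorems 4 and 5 do not require advance knowledge of $T$. One can restart with doubling budgets and report the output of the last completed run, whose budget is at least $T/4$.

## V. Concluding Remarks

We determined the optimal error exponent for returning a stationary point, up to constants for every $p\in(1,2]$ and with its leading constant for $p=2$. We also identified when exponential decay is possible without a known moment bound.

Three questions remain. We do not know the leading constant for $p<2$. Theorem 4 loses a factor $\log^2\kappa$ in order to handle all accuracies at once, and we do not know whether any loss is necessary. Finally, Theorem 3 assumes $\kappa\le B^2$, which excludes problems where the noise is very weak relative to the initial gap and the target accuracy.

## Appendix A: Proof of Lemma 2

Write $\xi=G-\mu$. The assumptions give $R\ge16\sigma$ and $\sigma^p(R/2)^{1-p}\le\gamma$.

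If $\|\mu\|\le R/2$, then $\|G-\Pi_R(G)\|\le\|\xi\|\mathbf 1\{\|\xi\|>R/2\}$. The right side has mean at most $\sigma^p(R/2)^{1-p}\le\gamma$.

In all cases, $\Pi_R$ is 1-Lipschitz, so
$$\|\Pi_R(G)-\Pi_R(\mu)\|\le\min\{\|\xi\|,2R\},\qquad\|\tilde\mu-\Pi_R(\mu)\|\le\sigma.\tag{7}$$
If $\|\mu\|>R/2$, this gives $\|\tilde\mu\|\ge R/2-\sigma\ge7\sigma$, which completes (a).

By (7), the variance of $\Pi_R(G)$ is at most $\mathbb E\min\{\|\xi\|,2R\}^2\le v$. Also $v=2R\,\sigma^p(2R)^{1-p}\le2R\gamma$. This proves (b).

For (c), apply Lemma 1 with $V=2NR\gamma$ and $K=2R$. For $r\ge1$, the exponent is
$$\frac{Nr^2\gamma^2}{4R\gamma+4Rr\gamma/3}\ge\frac{3Nr\gamma}{16R}\ge\frac{rN}D.\qquad∎$$

## Appendix B: Proof of Lemma 4

The query count follows from the batch size and $D\ge1$.

Let $\mu_k=\nabla f(x_k)$, and let $\tilde\mu_k$ be the clipped mean at $x_k$. Put $\zeta=2+2\ell'/n$ and $Z_k=(\|\hat g_k-\tilde\mu_k\|/\gamma-1)_+$. Conditionally on the past, Lemma 2(c) gives
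$$\mathbb P(Z_k>z)\le2e^{-\zeta(1+z)}\le e^{-\zeta z}\qquad(z\ge0).$$
So the conditional mean of $e^{\zeta Z_k/2}$ is at most $2$, and
$$\mathbb P\Big(\sum_{k<n}Z_k>n\Big)\le2^ne^{-\zeta n/2}\le e^{-\ell'} .$$
We work on the complementary event, where $\sum_{k<n}\|\hat g_k-\tilde\mu_k\|\le2n\gamma$.

Let $\alpha=\gamma/L$. Since $\langle\mu_k,\hat g_k/\|\hat g_k\|\rangle\ge\|\mu_k\|-2\|\hat g_k-\mu_k\|$, smoothness gives
$$f(x_{k+1})\le f(x_k)-\alpha\|\mu_k\|+2\alpha\|\hat g_k-\mu_k\|+\alpha\gamma/2 .$$
Let $0\le k\le n$, and suppose that $\|\mu_i\|\le R/2$ for all $i<k$. By Lemma 2(a), $\sum_{i<k}\|\hat g_i-\mu_i\|\le3n\gamma$. Summing the last display and using $\Delta\le\alpha\gamma n\le2\Delta$, we get
$$f(x_k)-\inf f+\alpha\sum_{i<k}\|\mu_i\|\le\Delta+6.5\,\alpha\gamma n\le7.5\,\alpha\gamma n\le15\Delta.\tag{8}$$
It follows that
$$\|\mu_k\|^2\le2L(f(x_k)-\inf f)\le30\kappa\varepsilon^2\le30B^2\varepsilon^2 .$$
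Since $R/2=\eta^{1-q}B\varepsilon\ge40B\varepsilon$, this gives $\|\mu_k\|\le R/2$.

By induction, (8) holds for $k=n$. Therefore $\sum_{i<n}\|\mu_i\|\le7.5\,\gamma n$, and at least half of the terms are at most $15\gamma$. ∎

## Appendix C: Proof of Theorem 3

Call a point *good* if its gradient norm is at most $15\gamma$. For the analysis, run the examination of Phase 3 independently on all $U$ candidates, ignoring the budget. We bound five failure events by $e^{-\ell'}=\delta/5$ each.

1. *Fewer than half of the iterates are good.* This is Lemma 4.

2. *At least half of the iterates are good, but fewer than $U/4$ candidates are.* This is impossible if $U=n$. Otherwise, Hoeffding's inequality bounds its probability by $e^{-U/8}\le e^{-\ell'}$.

3. *At least $U/4$ candidates are good, and all of these are rejected.* By (1), a good candidate is rejected only if some $m_u$ is inaccurate. This has probability at most
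$$\sum_{u\ge1}2e^{-u\beta/D}\le4e^{-\beta/D}\le e^{-4\ell'/U}.$$
Independence gives the bound.

4. *A candidate with gradient norm above $\varepsilon$ survives.* The final threshold is $\varepsilon-2\gamma$, so by (1) its average $m_U$ must be inaccurate. A union bound gives $2Ue^{-U\beta/D}\le2Ue^{-2U-4\ell'}\le e^{-\ell'}$.

5. *The budget is exceeded.* Let $W_i$ be the block at which candidate $i$ is rejected, with $W_i=0$ if it survives. By Lemma 5 and $\lambda\beta\ge1$,
$$\mathbb Ee^{(1-\eta)\lambda\beta W_i}\le e^{\lambda\beta/\eta}+2\sum_{u\ge1}e^{-\eta u}\le e^{\lambda\beta/\eta}+\frac2\eta\le e^{2\lambda\beta/\eta}.$$
By Markov's inequality, with probability at least $1-e^{-\ell'}$,
$$\beta\sum_iW_i\le\frac{2U\beta/\eta+\ell'/\lambda}{1-\eta}.$$
The returned candidate uses $U\beta$ further queries. So Phase 3 uses at most $3U\beta/\eta+\ell'/((1-\eta)\lambda)$ queries. Since $U\beta\le U/\lambda+4D(n+\ell')$, adding Phase 1 gives a total of at most $T_\eta$.

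Outside these events, the algorithm returns a point with gradient norm at most $\varepsilon$.

For (i), take $\eta=1/40$. Then $D=12\cdot40^qB$ and $s=21\gamma/\log U$. Since $v\le2R\gamma$, we have $1/\lambda=O(D\log^2U)$. Also $n=O(\kappa)$ and $U=O(\min\{\kappa,\ell\})$. Substituting in (5) bounds $T^*$.

For the exponents, note that $U=n$ once $\delta$ is small enough. Then $T_\eta$ is affine in $\ell'$, so
$$\frac1{\underline E(\varepsilon)}\le\frac{13D}\eta+\frac1{(1-\eta)\lambda}.\tag{9}$$
With $\eta=1/40$, this completes (i).

For (ii), let $p=2$. Then $v=\sigma^2$ and $R=2\sigma^2/(\eta\varepsilon)$. Fix $\eta$ and let $\kappa\to\infty$. We have $\log n\sim\log\kappa$, $Rs/\eta=o(\sigma^2)$ and $D=12\sigma^2/(\eta\varepsilon)^2$. The right side of (9) is therefore
$$\frac{1+o(1)}{(1-\eta)(1-19\eta)^2\psi^2}\cdot\frac{2\sigma^2\log^2\kappa}{\varepsilon^2}.$$
Letting $\eta\to0$, so that $\psi\to1$, proves (ii). ∎

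## Appendix D: Proof of Theorem 5

Decreasing $\omega$ only strengthens the claim, so assume $\omega(T)\le\sqrt T$. Run Algorithm 2 with $\varepsilon_0=1$, using the radius $R_T=\sqrt{\omega(T)}$ for every clipped average.

Search $k$ starts at the origin and runs for at most $n_k=8\varepsilon_k^{-4}+1$ rounds. Each round forms a clipped average $\hat g$ of $\lfloor T_k/n_k\rfloor$ queries. If $\|\hat g\|\le3\varepsilon_k/4$, the search returns the current point. Otherwise, it moves a distance $\varepsilon_k^2/2$ in the direction $-\hat g$. If it never stops, it returns the origin.

Fix an instance in $\mathcal I(p,\sigma,L,\Delta)$, where we may take $\sigma\ge1$. Choose $j\ge1$ with $\varepsilon_j\le\min\{\varepsilon,1/L,1/\Delta\}$. At level $k\le j$, apply Lemma 2 with $\gamma=\varepsilon_k/8$. For large $T$, the radius $R_T$ exceeds all the required values $R(\varepsilon_k/8)$. Search $j$ stays in a fixed ball, so for large $T$ all its gradients also have norm at most $R_T/2$.

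Suppose that all averages in search $j$ are accurate. By (1), each is within $\varepsilon_j/4$ of the true gradient. If the search stops, its output thus has gradient norm at most $\varepsilon_j$. A round that does not stop has $\langle\nabla f,\hat g/\|\hat g\|\rangle>\varepsilon_j/2$, so it decreases $f$ by at least
$$\varepsilon_j^3/4-L\varepsilon_j^4/8\ge\varepsilon_j^3/8 .$$
Since $n_j\varepsilon_j^3/8>\Delta$, the search must stop.

By (6), an error therefore requires one of at most $n_j+j$ averages to be inaccurate. Each uses at least $c_1T$ samples, where $c_1>0$ does not depend on $T$. Lemma 2(c) gives
$$p_e(T,\varepsilon)\le2(n_j+j)\exp(-c_2T/R_T)$$
for some $c_2>0$. For large $T$ this is at most $\exp(-T/\omega(T))$, which proves (i) and consistency.

For (ii), (7) gives $\|\Pi_R(G)-\tilde\mu\|\le\|G-\nabla f(x)\|+\sigma$. Hence $\mathbb E\exp(t\|\Pi_R(G)-\tilde\mu\|)\le A$ for a constant $A$ that does not depend on $x$ or $R$. Lemma 1 then applies to $N$ samples with $V=2NA/t^2$ and $\Gamma=1/t$. Each of the $n_j+j$ averages is thus inaccurate with probability at most $2e^{-c_3T}$ for some $c_3>0$. ∎
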